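# PPPS: Tight Guarantees against a Pessimistic Prophet for Reversible Planning with Clear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must reach a goal in a graph with $k$ uncertain places, whose costs it learns only on arrival. Suppose that the hidden variables are independent, their values are ordered from best to worst, moves can be undone, and the goal is always reachable. Let $D_C$ be the expected cost of a *pessimistic prophet*, who sees every variable in advance but for whom each variable is the worst of $C$ independent draws.

When each place has its own variable, we give a randomized polynomial-time planner, PPPS, whose expected cost is at most $20k^{1/C}D_C$. For some $C=O(\varepsilon^{-1}\log(k/\varepsilon))$, its expected cost is at most $(1+\varepsilon)D_C$. Thus a logarithmic factor in the probability of bad outcomes makes up for all the missing information. The ratio $k^{1/C}$ is optimal up to an absolute constant, even with unlimited computation.

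When one variable may control many places, a policy with the same guarantees still exists. In that setting a second planner attains ratio $1+\varepsilon$ in polynomial time on $n$-vertex graphs, with $C=O(\varepsilon^{-1}\log^2 n\,\log(n/\varepsilon))$.

## Introduction

Likhachev and Stentz (2006) observed that many problems with missing information come with clear preferences. A robot would rather find a cell free, and a driver would rather find a road empty. Their planner, PPCP, uses this to replace search over belief states by repeated searches of the map. It handles thousands of unknowns in experiments. It comes with no polynomial bound on the number of searches, however, and its optimality theorem requires an optimal policy that needs no memory of preferred outcomes.

This leaves a basic question. What can polynomially many deterministic searches guarantee on an arbitrary map with many unknowns? Exact optimization is PSPACE-hard already for independently blocked edges (Fried et al. 2013). The polynomial-time guarantees for general graphs that we know of lose a factor of order $k$, such as the $2k+1$ of Westphal (2008).

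We answer the question for a natural benchmark. The agent is compared with a prophet who has complete information but worse luck: a place that is free with probability $1-p$ for the agent is free with probability $(1-p)^C$ for the prophet. Under the assumptions in the abstract, we prove the following.

- If each place has its own variable, a planner called PPPS (Probabilistic Planning with Pessimistic Samples) achieves the ratio
$$R(k,C)=\Big(1+\frac1C\Big)\Big(2(5Ck)^{1/C}-1\Big)$$
for every $C\ge1$. Its total computation is polynomial in the input size and $C$ (Theorem 1).
- If variables control many places, the same ratio is attainable with unrestricted computation (Theorem 2). Ratio $1+\varepsilon$ is attainable in polynomial time with polylogarithmic $C$ for fixed $\varepsilon$ (Theorem 3).
- No policy guarantees a ratio below $((k+2)/4)^{1/C}$ (Theorem 4).

These results assume nothing about the shape of the map, the range of its finite costs, the number of obstacles met, or the form of an optimal policy.

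They are not ordinary approximation ratios, because $D_C$ can greatly exceed the optimal cost in the actual environment. They do give such ratios whenever the expected shortest distance is insensitive to extra clutter. Corollary 2 shows that, for polynomially bounded detours, the ordinary ratio is $20k^\varepsilon$ outside a set of clutter levels of bounded logarithmic measure.

## The Motivating Problem

Consider a robot on a terrain map in which $k$ cells may be obstructed. Suppose that a short route would usually exist even if obstructions were several times more likely. We would like to conclude that the robot can find a short route with little wasted travel.

Planning as though unknown cells were free does not achieve this. Take $k$ corridors of length 1, each almost surely blocked at its far end, and a safe route of length 2. The freespace strategy pays nearly $2k+2$, while $D_C\le2$ for every $C$.

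Following a route that is open in one pessimistic sample does not suffice either. A long route will contain real obstacles, and the robot must be able to get around them without retreating far.

A more promising rule is to enter a cell only if the pessimistic probability of finishing from it is at least some threshold $\theta$. But this condition does not sustain itself. The probability may be divided among several continuations, none of which reaches $\theta$.

PPPS resolves this by accounting. It subtracts a fee $\theta$ from the success probability for every uncertain place that a simulated search reaches. If the balance is positive, then some continuation has a positive balance of its own. When the robot commits to that continuation, the fee for its first place is refunded, and its balance is again at least $\theta$. Clear preferences then turn a pessimistic balance of $\theta$ into an actual probability of about $\theta^{1/C}$ that the commitment is never withdrawn.

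## Notations and Assumptions

The map is a directed graph with $n$ vertices, start $s$, goal $t$, and edge lengths $\ell\ge0$. A set of $k\ge2$ vertices other than $s$ and $t$ are called *places*. Each place is controlled by one hidden variable, and each variable controls at least one place. The variables are *local* if each controls exactly one place. A *world* assigns a value to every variable. The actual world is $h$.

**Preferences are clear.** Variable $i$ takes values in $\{0,\dots,m_i\}$, where 0 is preferred. Each place has a toll in $[0,\infty]$ that is a nondecreasing function of its variable. Other vertices have toll 0. Moving along $(v,w)$ costs $\ell(v,w)$ plus the toll of $v$. In particular, the cost of a path excludes the toll of its last vertex.

**Sensing is exact and happens on arrival.** Arriving at a place reveals its variable. A vertex is *known* unless it is a place whose variable is still unsensed.

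**Moves can be undone.** The agent's *trail* is the walk formed by its unreversed moves. The agent may reverse the last move of its trail, paying that move's cost again. Its total cost is therefore the cost of its final trail plus twice the cost of the reversed moves.

**The variables are independent.** Variable $i$ has a given distribution function $F_i$, and each of its values has positive probability.

**The goal is always reachable.** Let $d(Y)$ be the distance from $s$ to $t$ in world $Y$. Its value $D_\infty$ in the worst world is finite. An edge from $s$ to $t$ can represent the penalty for giving up.

An unknown terrain cell is a place with toll 0 or $\infty$. A road with unknown travel time is a place joined to the road's two ends by edges of length 0. The local model thus includes the terrain problem of Likhachev and Stentz and the stochastic Canadian traveller problem. Their general framework also permits irreversible actions and hidden variables that change an action's destination. Ours does not.

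For $C>0$, let $P^C$ be the product distribution with marginal distribution functions $F_i^C$, and put
$$D_C=\mathbb E_{Y\sim P^C}\,d(Y).$$
For integer $C$, each variable under $P^C$ is the worst of $C$ actual draws. We count a draw from $F_i^C$ as one step. Every policy has expected cost at least $D_1$.

A path *extends* $\sigma$ if $\sigma$ is a prefix of it, with equality allowed. We write $x_+=\max(x,0)$.

## Algorithm

We first describe and analyze PPPS for local variables. We then treat variables that control many places. Planning is interleaved with execution, and time bounds refer to the whole trip.

### Planning via Searches in Sampled Worlds

Fix $C\ge1$, and set the fee and the sampling tolerance to
$$\theta=\frac1{4Ck},\qquad \eta=\frac{\theta}{25k}.$$

The planner keeps a cost budget $b$ and a stack of *frames*, numbered from 0. Frame $j$ has two components.

- A path $\sigma_j$ from $s$. We have $\sigma_0=(s)$, and each later path strictly extends the one before. The top frame's path is the agent's trail.
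- An assignment $y_j$ to the sensed variables, with $y_j(i)\ge h(i)$. A frame may thus assume that an observation was worse than it really was. Different frames may assume different values.

Let $P_y$ be the distribution of worlds that agree with $y$ on the sensed variables and draw the others independently from $F_i^C$. When frame $j+1$ is created, the planner also stores a *frozen world* $z_j$.

The search of frame $j$ in a world $Y$ is Dijkstra's algorithm from $s$, with fixed tie-breaking, stopped when every remaining label exceeds $b$. It reads a place's value when it settles that place. If the tree path to the place extends $\sigma_j$, the value is read from $Y$. Otherwise it is read from $z_i$, where $i$ is the largest index for which the tree path extends $\sigma_i$. Let $T_j(Y)$ be the set of tree paths to settled vertices.

For such a tree $T$ and a path $\sigma$, define the score
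$$
\begin{aligned}
X_\sigma(T)={}&\mathbf 1\{T\text{ has a path to }t\text{ extending }\sigma\}\\
&-\theta\cdot\#\{\text{paths of }T\text{ that strictly extend }\sigma\text{ and end at a place}\}.
\end{aligned}
$$
Scores lie in $[-1,1]$. The *value* of frame $j$ is
$$\psi_j=\mathbb E_{Y\sim P_{y_j}}\,X_{\sigma_j}(T_j(Y)).$$

Let $j$ be the top frame. A *candidate* is a path $\tau$ that strictly extends $\sigma_j$, ends at an unsensed place, and otherwise contains only known vertices. It is a *proposal in the world $z$* if $\tau\in T_j(z)$. We write $\psi(\tau,z)$ for the value that frame $j+1$ would have with $\sigma_{j+1}=\tau$, $y_{j+1}=y_j$ and $z_j=z$.

The planner uses three operations, which have the following requirements.

**Budget** returns a number $b$ such that, for $Y\sim P_{y_0}$,
$$\Pr[d(Y)\le b]\ge k\theta+\eta,\qquad \Pr[d(Y)<b]\le k\theta+3\eta.\tag{1}$$

**Split** acts on the top frame $j$. It returns either "none" or a pair $(\tau,z)$, where $z$ agrees with $y_j$ and $\tau$ is a proposal in $z$. A returned pair must have $\psi(\tau,z)\ge\theta-2\eta$. The answer "none" is permitted only if $\psi_j<\eta$.

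**Update** acts on one frame after variable $i$ is sensed. Let $f(a)$ be the frame's value if it assumes the value $a$ for this variable. Update makes it assume some $a\ge h(i)$ with
$$f(a)\ge\max_{a'\ge h(i)}f(a')-2\eta.\tag{2}$$

```
 1  j = 0; σ_0 = (s)
 2  repeat
 3    if j = 0: y_0 = the actual sensed values; b = Budget()
 4    if the trail can be continued to t through known vertices,
        with total trail cost at most b: do so and stop
 5    call Split() on frame j
 6    if it returns (τ, z):
 7      z_j = z; σ_{j+1} = τ; y_{j+1} = y_j; j = j + 1
 8      walk to the end of τ and sense the variable there
 9      call Update() on each of the frames 1, ..., j
10    else if j > 0: undo moves until the trail is σ_{j-1}; j = j - 1
11    else: follow a shortest path of the worst world and stop
```
*Figure 1: The PPPS planner. Line 7 pushes a frame and line 10 pops one.*

Each push senses a new variable, so there are at most $k$ pushes and $k$ pops. The total number of operations is at most $(k+1)+(2k+1)+k^2\le6k^2$.

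### Theoretical Properties

The first lemma converts a pessimistic expectation into an actual one. The function in it need not be monotone, and frame values are not, since good news can increase the fees. This is why frames are allowed to assume worse values.

**Lemma 1.** *Let $A$ and $B$ take values in $\{0,\dots,m\}$, with $\Pr[A\le a]\ge F(a)$ and $\Pr[B\le a]\le F(a)^C$ for all $a$, where $F$ is a distribution function. For a real function $f$, put $f^*(a)=\max_{a'\ge a}f(a')$. Then*
$$\mathbb E\big[f^*(A)_+^{1/C}\big]\ \ge\ \big(\mathbb E f(B)\big)_+^{1/C}.$$

*Proof.* The function $g=(f^*)_+^{1/C}$ is nonnegative and nonincreasing. Hence $g(a)=\sum_c w_c\mathbf 1\{a\le c\}$ with all $w_c\ge0$. Since $f\le g^C$, Minkowski's inequality gives
$$\big(\mathbb Ef(B)\big)_+^{1/C}\le\big(\mathbb E\,g(B)^C\big)^{1/C}\le\sum_c w_c\Pr[B\le c]^{1/C}\le\sum_c w_cF(c)\le\mathbb E\,g(A).\qquad\square$$

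The second lemma shows that a frame of positive value has a continuation of value above $\theta$.

**Lemma 2.** *Suppose line 5 is reached with top frame $j$, and let $z\sim P_{y_j}$. Every proposal in $z$ has actual cost at most $b$, and*
$$\psi_j\ \le\ \mathbb E_z\sum_{\tau\text{ a proposal in }z}\big(\psi(\tau,z)-\theta\big).\tag{3}$$
*In particular, if $\psi_j\ge\eta$, then with probability at least $\eta/k$ some proposal in $z$ has $\psi(\tau,z)>\theta$.*

*Proof.* Consider a path in $T_j(z)$ that extends $\sigma_j$ and whose vertices, except perhaps the last, are known. Each toll in its cost was read from $z$ or from some $z_i$. In either case the place had been sensed before that world was drawn, so the value read is at least the actual value. The path's actual cost is therefore at most $b$.

This proves the first claim. It also shows that any path to $t$ in $T_j(z)$ that extends $\sigma_j$ contains an unsensed place, since otherwise line 4 would have stopped the planner. Such a path must extend a proposal.

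The subtrees rooted at distinct proposals are disjoint. The score $X_{\sigma_j}$ charges for every place in these subtrees, whereas $X_\tau$ does not charge for the end of $\tau$. Thus, for $Y\sim P_{y_j}$ and $T=T_j(Y)$,
$$X_{\sigma_j}(T)\le\sum_{\tau\text{ a candidate}}\mathbf 1\{\tau\in T\}\big(X_\tau(T)-\theta\big).\tag{4}$$

Fix a candidate $\tau$. Draw $z$ and $Y$ independently from $P_{y_j}$, and let $T'$ be the tree $T_{j+1}(Y)$ obtained with $\sigma_{j+1}=\tau$ and $z_j=z$. We need two facts.

First, $T'$ has the same distribution as $T_j(Y)$. Variables are local, so a search reads each at most once. Whether the next value is read from $z$ or from $Y$ is determined by the earlier reads. Given those reads, that value has the same distribution in both cases.

Second, $\tau\in T'$ if and only if $\tau\in T_j(z)$. These two searches are identical until one of them settles the end of $\tau$ by way of $\tau$.

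Together these facts give
$$\mathbb E\big[\mathbf 1\{\tau\in T\}(X_\tau(T)-\theta)\big]=\mathbb E_z\big[\mathbf 1\{\tau\in T_j(z)\}(\psi(\tau,z)-\theta)\big].$$
Summing over $\tau$ and using (4) proves (3). The sum in (3) is at most $k$, and it is positive only if some proposal has value above $\theta$. The last claim follows. $\square$

**Lemma 3.** *Each operation can be implemented so that it meets its requirement with probability at least $1-\zeta$, in time polynomial in the input size, $C$ and $\log(1/\zeta)$. Whatever the outcome of the sampling, the trip costs at most $(2k+1)D_\infty$.*

*Proof.* By Hoeffding's inequality, averaging $O(\eta^{-2}\log(1/\zeta'))$ searches estimates any one frame value within $\eta$, except with probability $\zeta'$. We choose $\zeta'$ so that all estimates within an operation are accurate with probability at least $1-\zeta/2$.

Update estimates $f(a)$ for each $a\ge h(i)$ and takes the largest estimate.

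Split draws $\lceil(k/\eta)\ln(2/\zeta)\rceil$ worlds from $P_{y_j}$ and estimates the value of every proposal in them. It returns a pair whose estimate is at least $\theta-\eta$, if there is one. Lemma 2 gives its requirement.

Budget returns the empirical $(k\theta+2\eta)$-quantile of $O(\eta^{-2}\log(1/\zeta))$ sampled distances. The Dvoretzky–Kiefer–Wolfowitz inequality gives (1).

In every run $b\le D_\infty$. By Lemma 2, each of the at most $k$ walks in line 8 costs at most $D_\infty$. So does the final trail. $\square$

Define the *corrected* planner by replacing any output that violates its requirement with a valid output, chosen by a fixed rule from the planner's current state. Valid outputs exist, by Lemma 2 in the case of Split. The correction uses no unsensed information.

For the corrected planner, (1) gives
$$\psi_0\ge\Pr[d(Y)\le b]-k\theta\ge\eta$$
after line 3. Hence line 11 is never reached, and the run ends at line 4.

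**Lemma 4.** *In the corrected planner, given the history up to the moment a frame is pushed, that frame is never popped with probability at least $\rho=(5Ck)^{-1/C}$.*

*Proof.* Let $\psi$ be the frame's current value and $r$ the number of unsensed variables. Put
$$M=(\psi-\eta-2\eta r)_+^{1/C}\in[0,1].$$
At the push, $\psi\ge\theta-2\eta$. Since $\theta-(2k+3)\eta\ge\theta-5k\eta=1/(5Ck)$, we start with $M\ge\rho$.

While the frame is on the stack, the budget and the paths and frozen worlds used in its search stay fixed. So $M$ changes only when some variable $i$ is sensed. Just before this, $\psi=\mathbb Ef(B)$, where $f$ is as in Update and $B$ has distribution function $F_i^C$. Afterwards $r$ is smaller by one, so by (2) the new $M$ is at least
$$\big(f^*(h(i))-\eta-2\eta r\big)_+^{1/C},$$
with $r$ the old count. Lemma 1, applied to $f-\eta-2\eta r$, shows that $M$ is a submartingale.

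Stop $M$ when the frame is popped or the run ends. A popped frame has $\psi<\eta$, and so $M=0$. The probability of never being popped is therefore at least the expected final value of $M$, which is at least $\rho$. $\square$

**Lemma 5.** *The last budget $b^*$ of the corrected planner satisfies $\mathbb E\,b^*\le(1+\frac1{2C})D_C$.*

*Proof.* Fix $x\ge0$. Let $Q$ be the probability that $d(Y)>x$ when $Y$ takes the actual values on sensed variables and is drawn from $F_i^C$ on the others. Initially $Q=P^C[d>x]$. Distance is nondecreasing in every variable, and an actual draw is stochastically no larger than a pessimistic one. Thus $Q$ is a nonnegative supermartingale.

If a budget above $x$ is ever chosen, then (1) gives $Q\ge1-k\theta-3\eta\ge1-\frac1{3C}$ at that moment. The maximal inequality yields
$$\Pr[b^*>x]\le\frac{P^C[d>x]}{1-\frac1{3C}}\le\Big(1+\frac1{2C}\Big)P^C[d>x].$$
Integrating over $x$ proves the lemma. $\square$

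**Theorem 1.** *Suppose the variables are local and $C\ge1$. PPPS always reaches the goal, takes time polynomial in the input size and $C$, and has expected cost at most $R(k,C)\,D_C$. We have $R(k,C)\le20k^{1/C}$. For $0<\varepsilon\le1$, there is $C=O(\varepsilon^{-1}\log(k/\varepsilon))$ with $R(k,C)\le1+\varepsilon$.*

*Proof.* Consider the corrected planner first. Give each pushed frame a weight equal to the actual cost of its walk in line 8. All tolls on this walk have been sensed, so the weight is determined at the push. By Lemma 4,
$$\mathbb E[\text{weight of popped frames}]\le(1/\rho-1)\,\mathbb E[\text{weight of frames never popped}].$$
The weight of the popped frames is the cost of the reversed moves. The walks of the other frames are disjoint parts of the final trail, which costs at most $b^*$. By Lemma 5, the expected total cost is at most
$$(2/\rho-1)\,\mathbb E\,b^*\le(2/\rho-1)\Big(1+\frac1{2C}\Big)D_C.$$

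Let $\pi$ be the probability of the worst world under $P^1$, so that $D_C\ge\pi D_\infty$. Take $\zeta=\pi/(36Ck^3)$. Then $\log(1/\zeta)$ is polynomial in the input size and $C$. The implemented and corrected planners differ with probability at most $6k^2\zeta$. By Lemma 3, this adds at most
$$6k^2\zeta\,(2k+1)D_\infty\le D_C/(2C)$$
to the expected cost. The sum is at most $R(k,C)D_C$.

Finally, $(5C)^{1/C}\le5$ gives $R\le20k^{1/C}$. When $C\ge\ln(5Ck)$ we have $R=1+O(\ln(5Ck)/C)$, which gives the last claim. $\square$

The proof needs only bounds on the actual risks, and these may be correlated.

**Corollary 1.** *Theorem 1, with $D_C$ still defined from the $F_i$, holds for any joint distribution of $h$ in which $\Pr[h(i)\le a\mid\text{the other variables}]\ge F_i(a)$ for all $i$ and $a$.*

*Proof.* The distribution of $h$ enters only in Lemmas 4 and 5. Both use only that a newly sensed variable, given the history, is at most $a$ with probability at least $F_i(a)$. $\square$

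We can also compare PPPS with a prophet who has no handicap. Let the actual distribution be $P^\lambda$, where $\lambda>0$ is a *clutter level*, and let $D_0$ be the distance in the all-preferred world.

**Corollary 2.** *Suppose the variables are local, $D_0>0$, $D_\infty\le k^cD_0$ and $0<\varepsilon\le1$. Run PPPS for the distribution $P^\lambda$ with $C=2/\varepsilon$. Its expected cost is at most $20k^\varepsilon D_\lambda$, except when $\ln\lambda$ lies in a set of Lebesgue measure at most $(2c/\varepsilon)\ln(2/\varepsilon)$.*

*Proof.* Theorem 1 bounds the cost by $20k^{\varepsilon/2}D_{C\lambda}$. The function $\phi(x)=\ln D_{e^x}$ is nondecreasing, with total increase at most $c\ln k$. Hence
$$\int_{\mathbb R}\big(\phi(x+\ln C)-\phi(x)\big)\,dx\le c\ln k\,\ln C.$$
The integrand exceeds $(\varepsilon/2)\ln k$ only on a set of the stated measure. $\square$

The bound on the exceptional set does not grow with $k$. For comparison, as a blocking probability rises from $1/k$ to $1/2$, $\ln\lambda$ ranges over an interval of length about $\ln k$.

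### Variables That Control Many Places

We now drop locality. The number $k$ still counts places. Locality was needed only to freeze part of a search in Lemma 2. Conditioning can replace freezing, at the price of efficiency.

**Theorem 2.** *For every $C\ge1$, and without assuming locality, some policy has expected cost at most $R(k,C)\,D_C$.*

*Proof.* Number the edges, and break ties between equal-cost paths by the sum of $2^e$ over their edges $e$. Let $T(Y)$ consist of the unique best path from $s$ to each vertex within distance $b$ in world $Y$. This set is closed under prefixes. Run Figure 1 without frozen worlds, with exactly computed operations, and with frame values
$$\psi(\sigma,y)=\mathbb E_{Y\sim P_y}\big[X_\sigma(T(Y))\ \big|\ \sigma\in T(Y)\big].$$
Only frames whose conditioning event has positive probability are allowed. The root frame, the budget and Lemma 5 are unaffected.

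*Split.* The cost claim of Lemma 2 and inequality (4) hold as before, because $y\ge h$ on sensed variables. Since $\tau\in T(Y)$ implies $\sigma\in T(Y)$, inequality (4) gives
$$\psi(\sigma,y)\le\sum_\tau\Pr[\tau\in T(Y)\mid\sigma\in T(Y)]\,\big(\psi(\tau,y)-\theta\big).$$
So a frame of positive value has an allowed continuation of value above $\theta$.

*Update.* Every vertex of $\sigma$ except perhaps the last is known. Raising an unsensed variable $i$ therefore leaves the cost of $\sigma$ unchanged, and it makes no other path cheaper. It thus preserves the event $\sigma\in T(Y)$. Consequently $\Pr[\sigma\in T(Y)\mid Y(i)=a]$ is nondecreasing in $a$, and
$$\Pr[Y(i)\le a\mid\sigma\in T(Y)]\le F_i(a)^C.$$
Hence $\psi=\mathbb Ef(B)$ for a variable $B$ that satisfies the hypothesis of Lemma 1. Here we put $f(a)=-1$ for values that are not allowed. The worst value is always allowed, so the maximum in (2) is attained at an allowed value.

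Lemma 4 and the analysis of the corrected planner in Theorem 1 now apply unchanged. $\square$

The conditioning events in this proof can be exponentially unlikely. A different planner restores polynomial time with a larger $C$.

**Theorem 3.** *Let $0<\varepsilon\le1$. Without assuming locality, there is a randomized planner that runs in time polynomial in the input size and $1/\varepsilon$ and has expected cost at most $(1+\varepsilon)D_C$, where $C=O(\varepsilon^{-1}\log^2n\,\log(n/\varepsilon))$.*

*Proof.* Set
$$J=\lceil\log_2n\rceil,\quad \beta=\frac{\varepsilon}{100(J+1)},\quad \Gamma=\frac{(2J+5)k^2}{\beta},\quad \Delta=\Big\lceil\frac1\beta\ln\frac{(J+1)n^2\Gamma}{\beta}\Big\rceil,$$
and $C=1+(J+1)\Delta$. Write $\vee$ for the coordinatewise maximum of worlds.

Let $W_0$ be the all-preferred world. For $0\le j\le J$, the planner forms $W_{j+1}$ as the maximum of $W_j$ and $\Delta$ fresh draws from $P^1$. Then $B=d(h\vee W_{J+1})$ has expectation $D_C$. Let $d_j(u,v;Y)$ be the least cost in $Y$ of a walk from $u$ to $v$ with at most $2^j$ moves.

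*Tables.* Initially, and after each new observation, the planner does the following for all $u,v$ and $0\le j\le J$. It samples $Z=d_j(u,v;h\vee W_j)$ conditionally on the sensed values and on $W_j$. It records an empirical quantile $e_j(u,v)$ such that
$$\Pr[Z>e_j(u,v)]\le2\beta,\qquad\Pr[Z\ge e_j(u,v)]>\beta.\tag{5}$$
Polynomially many samples make (5) hold throughout the run, except with probability $\beta/\Gamma$ for each fixed $h$. As before, we first analyze the corrected planner, for which (5) always holds. Define $q_0=e_0$ and
$$q_j(u,v)=\max\Big\{e_j(u,v),\ \min_w\big(q_{j-1}(u,w)+q_{j-1}(w,v)\big)\Big\}.$$

*Moves.* The procedure $\mathrm{Go}(u,v,j,x)$ is called with the agent at $u$ and a finite budget $x$.

- For $j=0$, it moves to $v$ and succeeds if $d_0(u,v;h)\le x$. Otherwise it fails.
- For $j>0$, it looks for $w$ such that the current entries $x_1=q_{j-1}(u,w)$ and $x_2=q_{j-1}(w,v)$ satisfy $x_1+x_2\le x$. It fails if there is none. Otherwise it makes an *attempt* of level $j-1$ and weight $x_1+x_2$: it calls $\mathrm{Go}(u,w,j-1,x_1)$ and, on success, $\mathrm{Go}(w,v,j-1,x_2)$. If both succeed, so does the procedure. If not, it undoes the attempt's moves and looks for $w$ again.

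A successful call adds at most its budget to the cost of the trail. A failed call leaves the trail unchanged.

At the top level, the agent is at $s$. Let $x=q_J(s,t)$, and let $d^\circ\le d(h)$ be the distance with all unsensed variables at their preferred values. If $x\le kd^\circ/\beta$, the agent makes an attempt of level $J$ and weight $x$, consisting of the single call $\mathrm{Go}(s,t,J,x)$. Otherwise it makes an *excursion*: it follows a path realizing $d^\circ$ until it reaches $t$ or an unsensed place, and in the latter case it returns. This repeats until the goal is reached.

*Bounds valid in every run.* An attempt during which nothing new is sensed succeeds. This follows by induction on the level, from the definition of $q_j$ and the fact that $q_0(u,v)=d_0(u,v;h)$ when $u$ is known.

So at most $k$ attempts of each level fail, and at most $k$ excursions return. The number of attempts of level $j$ is at most $k$ plus twice the number of level $j+1$. The running time is therefore polynomial.

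Let $S_j$ and $L_j$ be the total weights of the successful and the failed attempts of level $j$. Each call contains at most one successful attempt of the level below it, so
$$S_j\le S_{j+1}+L_{j+1}\qquad(j<J).\tag{6}$$
Moves reversed within attempts cost at most $\sum_jL_j$ in total. Every attempt has weight at most $k\,d(h)/\beta$. It follows that $S_J$, each $L_j$, and the total cost are all at most $\Gamma d(h)$.

*A good event.* Let $h'$ be a fresh draw from $P^1$. Let $G$ be the event that, for all $u,v$ and $j\le J$,
$$\Pr_{h'}\big[d_j(u,v;h\vee W_j\vee h')>d_j(u,v;h\vee W_{j+1})\big]\le\beta.$$
Given $h$ and $W_j$, the distance on the right is at least the maximum of $\Delta$ independent copies of the one on the left. The condition for one triple therefore fails with probability at most $(1-\beta)^\Delta$. By a union bound, $\Pr[G^c\mid h]\le\beta/\Gamma$. For any quantity bounded by $\Gamma d(h)$, the event $G^c$ thus contributes at most $\beta D_C$ to its expectation.

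Given any sensed values, a conditional sample of the actual world is stochastically at most $h\vee h'$. On $G$, the second inequality in (5) therefore forces $e_j(u,v)\le d_j(u,v;h\vee W_{j+1})$ at all times. Induction on $j$ then gives
$$q_j(u,v)\le d_j(u,v;h\vee W_{j+1}).\tag{7}$$

*Expected cost.* On $G$, a call $\mathrm{Go}(u,v,j,x)$ fails only if $d_j(u,v;h\vee W_j)>x$. This is immediate for $j=0$, and it follows from (7) at level $j-1$ otherwise. Given the history at the start of an attempt, (5) shows that this condition holds for one of its planned calls with probability at most $4\beta$. Hence
$$\mathbb EL_j\le4\beta\,\mathbb E(S_j+L_j)+\beta D_C.$$

On $G$ we have $S_J\le B$, so $\mathbb ES_J\le(1+\beta)D_C$. Put $\Lambda=\sum_j\mathbb EL_j$. By (6), $\mathbb E(S_j+L_j)\le(1+\beta)D_C+\Lambda$. Therefore
$$\Lambda\le(J+1)\beta\big((5+4\beta)D_C+4\Lambda\big),$$
which gives $\Lambda\le0.06\,\varepsilon D_C$.

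On $G$, the final trail costs at most $B$. Each returning excursion costs at most $2d^\circ\le2\beta B/k$. The event $G^c$ and the sampling errors each add at most $\beta D_C$. The expected cost is thus at most $(1+4\beta)D_C+2\Lambda\le(1+\varepsilon)D_C$. $\square$

## Example

A family of parallel corridors shows that the ratio in Theorems 1 and 2 is optimal up to an absolute constant.

**Theorem 4.** *For all $k\ge2$ and $C\ge1$, there is an undirected map with $k$ local two-valued variables on which $D_C>0$ and every policy has expected cost at least $((k+2)/4)^{1/C}D_C$.*

*Proof.* For $0\le i\le k$, put
$$a_i=\frac2{i+2},\qquad p_i=a_i^{1/C},\qquad x_i=\frac{p_i}{2-p_i}.$$
Join $s$ to $t$ by an edge of length $x_0=1$. For $1\le i\le k$, join $s$ to a place $u_i$ by an edge of length $x_i$, and join $u_i$ to $t$ by an edge of length 0. The toll of $u_i$ is 0 with probability $p_i$ and $\infty$ otherwise.

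We claim that an agent at $s$ who has found no free place pays at least 1 in expectation from then on. Use induction on the number of unsensed places. The direct edge costs 1, and revisiting a blocked place only adds cost. Trying an unsensed $u_i$ costs at least
$$p_ix_i+(1-p_i)(2x_i+1)=1.$$

Under $P^C$, place $u_i$ is free with probability $a_i$. Let $I$ be the largest index of a free place, or 0 if there is none. Then
$$\Pr[I=j]=a_j\prod_{i=j+1}^k\frac i{i+2}=\frac{2(j+1)}{(k+1)(k+2)},$$
so $\mathbb E\,a_I\le4/(k+2)$. Since $x_i\le a_i^{1/C}$, Jensen's inequality gives
$$D_C\le\mathbb E\,x_I\le(\mathbb E\,a_I)^{1/C}\le\Big(\frac4{k+2}\Big)^{1/C}.\qquad\square$$

In particular, ratio $1+\varepsilon$ requires $C\ge\varepsilon^{-1}\ln((k+2)/4)$.

Reversibility cannot simply be dropped. Suppose the agent must commit to one of two one-way corridors of length 0. Each ends in a place whose toll is 1 with probability $p$ and 0 otherwise. Every policy pays $p$, while $D_C\le(Cp)^2$. For any fixed $C$, the ratio is unbounded as $p\to0$.

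## Related Work

PPCP (Likhachev & Stentz 2006) is the source of our question and of the aim of exploiting clear preferences through repeated deterministic searches. Chatterjee, Kusnur, and Likhachev (2021) speed it up while allowing bounded suboptimality. Our contribution is theoretical. The polynomials in our running times are large, and we have not evaluated either planner experimentally. We also leave open whether the ratio in Theorem 2 can be attained in polynomial time.

The Canadian traveller problem is due to Papadimitriou and Yannakakis (1991). Fried et al. (2013) proved its stochastic version PSPACE-complete and noted that the approximation bounds then known ignore the probabilities. Nikolova and Karger (2008) solve special graph classes exactly. Eyerich, Keller, and Helmert (2010) obtain good policies in practice from sampled worlds.

The closest structural results are those of Angel et al. (2004). They show that local routing is efficient throughout the supercritical phase on a mesh, whereas on the hypercube short paths can exist and yet be hard to find. Theorems 1 and 4 determine, for travel cost on arbitrary graphs, how far a change in the failure probabilities closes the gap between existence and discovery.

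Comparison with a handicapped optimum is known as resource augmentation (Sleator & Tarjan 1985; Kalyanasundaram & Pruhs 2000). Brustle et al. (2024) apply it to prophet inequalities for selection and allocation by giving the online algorithm extra copies of the instance. Cristi and Oren (2024) prove prophet inequalities for collecting rewards along paths in acyclic graphs. Neither work concerns travel cost with backtracking.

Several ingredients come from elsewhere. Lemma 1 is a functional form of the classical inequality $\Pr_{p^C}[A]\le\Pr_p[A]^C$ for increasing events (see Grimmett 1999, Chapter 2). Charging for inspections recalls reservation values in optimal search (Weitzman 1979). Theorem 3 combines midpoint recursion (Savitch 1970), sprinkling (Ajtai, Komlós, & Szemerédi 1982), and certification by sampled scenarios (Calafiore & Campi 2005). To our knowledge, the bounds against the pessimistic prophet and the splitting of sampled search trees in Lemma 2 are new.
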